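# FLIK: Flip-based Identification of the Keys of Convolution-based Unlearnable Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution-based unlearnable datasets (CUDA) protect images from unauthorized training by blurring each class with a secret random filter. Their security rests on the claim that the blur cannot be undone from the released images alone. Existing defenses regain part of the lost accuracy, but whether the filters can be recovered has remained open. We prove that they can, provided that a clean image and its left–right mirror image are equally likely. This is the assumption behind flip augmentation. Beyond mild non-degeneracy, we assume nothing else about the images, and we use no clean data. Our first result covers $N\times N$ images and $k\times k$ filters with $N\ge5k$, which includes the sizes used for CIFAR and ImageNet. With probability one, a single linear system determines the key, and every learning algorithm asymptotically regains its clean accuracy on brightness-normalized images. Our second result gives polynomial bounds. Once $N$ exceeds a polynomial in $k$, the key is recovered to accuracy $\varepsilon$ from $\mathrm{poly}(k)/\varepsilon^2$ images in polynomial time, even if the pixels are rounded to logarithmically many bits. Both results include CUDA's zero padding and per-image rescaling, and hold at every blur strength.

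## 1. Introduction

People who post images online have little control over the models trained on them. Unlearnable datasets try to restore this control by altering the images so that a model trained on them fails on clean data [11, 7]. The early methods add small noises, which adversarial training can largely neutralize [23].

Sadasivan, Soltanolkotabi and Feizi [20] introduced CUDA to escape this weakness. It convolves each class with its own private random filter, and networks then learn the filters in place of the content. The authors argue that the convolution cannot be inverted without the filters or the clean images. This claim is what would make CUDA safe against future learners, as well as those that were tested. Later defenses disturb the blur without identifying it [16, 13]. Kim and Sandoval-Segura [13] note that it is unknown whether the filters can be recovered from CUDA data.

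We answer this question with Flip-based Identification of Keys (FLIK). Suppose that the clean distribution of a class is unchanged by the left–right flip. Then the mirror image of a released picture is distributed like a release made with the *mirrored key*. The learner therefore sees one unknown distribution through two different channels. We show that the discrepancy between them determines the entire key. This includes the mirror-symmetric part of the key, which on its own would leave no trace. The formal statements are Theorems 2 and 3.

**Theorem 1 (Informal).** *For every non-degenerate mirror-symmetric image distribution, the released images determine a random CUDA key with probability one. For images of polynomially large size with some texture and brightness, the key can be computed with time and sample size polynomial in the key length.*

The pixels may be arbitrarily dependent, non-stationary, Gaussian or not. The results also hold for any nonnegative blur whose entries are slightly perturbed at random. They therefore show that one reflection symmetry of the source is enough for blind image deconvolution.

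## 2. Related Works

**Unlearnable datasets.** The theory in [20] studies the Bayes classifier of a convolved Gaussian mixture. Huang *et al.* [12] analyze the gradients that CUDA induces, and design data-dependent filters. Neither analysis treats a learner who tries to compute the key. Li *et al.* [16] detect CUDA from its dark image borders and weaken it by random interpolation. Kim and Sandoval-Segura [13] use random sharpening and frequency filtering.

**Blind deconvolution.** Known guarantees rely on a model of the source, such as independent non-Gaussian entries [4], a known subspace [1], or sparsity [17]. Spectral methods compare the data with a reference spectrum [21] or a power law [9]. We borrow four classical ideas:

- lifting a bilinear problem to a linear one [1];
- averaging log-spectra [21];
- passing each of two channels through the other [25];
- separating the factors of a bivariate polynomial by their zero sets [10, 14].

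The last step can be very ill-conditioned [2], so we prove the estimates that we need for it.

**Symmetry as supervision.** Tachella *et al.* [22] use invariance to learn a signal model when the measurement operator is known. Efe and Ozakin [6] use symmetry discovery to learn under unknown operators. Closest in spirit is the observation of Lin *et al.* [18] that processing which does not commute with flips can make a symmetric image distribution asymmetric. To our knowledge, it was not known that this asymmetry identifies an unknown blur.

## 3. Flip-based Identification of Keys (FLIK)

### 3.1. Preliminaries

Let $k=2r+1\ge3$. A filter is an array $t=(t_a)$ indexed by $a\in\{-r,\dots,r\}^2$, where the second index is horizontal. Images lie in $\mathbb R^{N\times N}$ and are extended by zero. Write $(t*x)_p=\sum_at_ax_{p-a}$, and let $T_tx$ be the restriction of $t*x$ to the $N\times N$ square. Let $F$ be the left–right flip. Put $t'_{(a_1,a_2)}=t_{(a_1,-a_2)}$ and $t^*_a=t_{-a}$. To *normalize* a filter is to divide it by an entry of largest modulus. Norms are Euclidean unless indicated.

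For a frequency $\omega\in(\mathbb R/2\pi\mathbb Z)^2$, put
$$\omega'=(\omega_1,-\omega_2),\qquad t(\omega)=\sum_at_ae^{i\omega\cdot a},\qquad \hat x(\omega)=\frac1N\sum_px_pe^{i\omega\cdot p}.$$
By Parseval's identity, the average of $|\hat x(\omega)|^2$ over $\omega$ is $\|x\|^2/N^2$.

**Keys.** A key $s$ is *$\sigma$-random* if one entry equals $1$ and the others are independent, lie in $[0,1]$, and have densities at most $1/\sigma$. The position of the $1$ is unknown to the learner. Conditionally on that position, a CUDA key with blur parameter $p_b\le1$ is $p_b$-random.

**Released data.** We treat one class at a time. Its clean images $X_1,\dots,X_n$ are independent copies of $X\in[0,1]^{N\times N}$, independent of $s$. The learner sees
$$Y_i=c_i\,(T_sX_i+E_i),\qquad c_i>0,\quad\|E_i\|_\infty\le\eta. \tag{1}$$
The unknown $c_i$ and $E_i$ may depend arbitrarily on the images and the key. CUDA has $c_i=1/\max(T_sX_i)$ and $\eta=0$. Rounding to $b$ bits gives $\eta\le k^22^{-b}$. For color images, the average of the channels satisfies (1).

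**Assumptions.** We call $X$ *mirror-symmetric* if $FX$ has the same law as $X$. We call it *non-degenerate* if $X\neq0$ almost surely and $\mathbb P(X\in V)<\dim V/N^2$ for every nonzero proper subspace $V$. Every distribution with a density is non-degenerate.

The quantitative counterpart is as follows. We call $X$ *$\kappa$-regular* if:

- (Texture) $\mathbb P(|\hat X(\omega)|\le u)\le\kappa u$ for all $u>0$, where $\omega$ is an independent uniform frequency.
- (Brightness) The mean pixel value $\bar X$ is at least $1/\kappa$ almost surely, and the mean of each column has expectation at least $1/\kappa$.

For example, take *any* distribution on $[0,1-2\tau]^{N\times N}$ and add independent pixel noise uniform on $[\tau,2\tau]$. The result is $O(1/\tau)$-regular for every $N$.

### 3.2. Limitations of existing works

On CIFAR-10 CUDA with ResNet-18, the defenses of [16] and [13] reach 71.90% and 78.53% test accuracy, against about 94% for clean training. Neither has a recovery guarantee. The deconvolution-based defense in [20] chooses filters that maximize the training loss, and nothing forces these to invert the key. The blind deconvolution theorems above require source models that an image class need not satisfy.

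### 3.3. Our method: FLIK

**Linear FLIK.** The idea is to find the filter whose inverse makes the data symmetric again. Let $T_a$ be the operator of the filter with a single $1$ at position $a$. For symmetric matrices $P$ of order $N^2$ and $W$ of order $k^2$, define
$$\mathcal L_P(W)=\sum_{a,b}W_{ab}\,T_a^\top PT_b,\qquad \mathcal K_P(W)=\mathcal L_P(W)-F\mathcal L_P(W)F .$$
Take $P$ to be the inverse of Tyler's scatter matrix of the released images (Lemma 1), which is unaffected by the $c_i$. Find the unit-norm $W$ minimizing $\|\mathcal K_P(W)\|$. Output its normalized eigenvector for the eigenvalue of largest modulus.

**Spectral FLIK.** Put $d=2r$ and $L=4d+1$. Let $\mathcal G$ be the regular $L\times L$ grid of frequencies, shifted by an independent uniform offset.

1. *Compare mirror frequencies.* For $\omega\in\mathcal G$, let $\tilde\theta(\omega)$ be a clipped average of $\log|\hat Y_i(\omega)/\hat Y_i(\omega')|$. It estimates $\theta(\omega)=\log|s(\omega)/s(\omega')|$.

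2. *Factor.* From $\tilde\theta$, compute a filter $t$ close to $s$ or to $s^*$, as described in Appendix A.7.

3. *Inspect the border.* Let $\nu_j$ be the sample average of the mean of column $j$ of $Y_i/\bar Y_i$. Define
$$\Phi(t)=\sum_at_a\,(\nu_{2r+a_2}-\nu_{N+1-2r+a_2}).$$
Let $t_0$ be whichever of $t,t^*$ has the smaller $|\Phi|$.

4. *Blur again with the mirrored key.* Let $Z_{i,t}$ be $t'*Y_i$, set to zero outside $\{2r+1,\dots,N-2r\}^2$. For $\omega\in\mathcal G$, put
$$\Psi_\omega(t)=\frac1n\sum_{i=1}^n\psi\big(\hat Z_{i,t}(\omega),\hat Z_{i,t}(\omega'),\bar Z_{i,t}\big),\qquad \psi(A,B,H)=\frac{|A|^2-|B|^2}{|A|^2+|B|^2+H^2}.$$
Let $M$ be the pseudo-inverse of $D\Psi(t_0)$ restricted to $t_0^\perp$. Iterate $t_{j+1}=t_j-M\Psi(t_j)$ for $\lceil\log_2n\rceil$ steps, and normalize.

## 4. Theory for FLIK

All proofs are in the appendix. We start with a known result [24, 5].

**Lemma 1.** *For non-degenerate $X$, there is a unique positive definite matrix $\Sigma=\Sigma(X)$ of trace one with*
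$$N^2\,\mathbb E\Big[\frac{XX^\top}{X^\top\Sigma^{-1}X}\Big]=\Sigma .$$
*Its empirical version from $n$ samples exists with probability tending to one, and has error $O_{\mathbb P}(n^{-1/2})$.*

By uniqueness, $\Sigma(cAX)$ is proportional to $A\Sigma(X)A^\top$ for every invertible $A$ and every random $c>0$. So if $X$ is mirror-symmetric, then $Q=\Sigma(X)^{-1}$ commutes with $F$. The inverse scatter matrix of the release is proportional to $P=T_s^{-\top}QT_s^{-1}$, and hence $\mathcal K_P(ss^\top)=0$.

The difficulty is to exclude other solutions while knowing nothing about $Q$. We do this by tilting the key until only one corner entry of $Q$ matters. What remains is the following statement about one explicit filter. In it, arrays are identified with Laurent polynomials in $z_1,z_2$.

**Lemma 2.** *Let $N\ge5k$, $\Omega=\{0,\dots,N-1\}^2$ and $R=\{q\in\Omega:q_1\ge1,\ q_2\ge N/2\}$. Let $s^\circ=(1-z_1-z_2)^r$, and let $g$ be the power series $1/s^\circ$ truncated to $\Omega$. A filter $\alpha$ satisfies $g*\alpha=0$ on $R$ only if it is a scalar multiple of $s^\circ$.*

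**Lemma 3.** *Let $N\ge5k$ and let $Q$ be any positive definite matrix of order $N^2$. For all $s$ outside the zero set of a nonzero homogeneous polynomial, $T_s$ is invertible and $\dim\ker\mathcal K_P\le1$, where $P=T_s^{-\top}QT_s^{-1}$.*

**Theorem 2 (Exact recovery).** *Let $N\ge5k$ and $\eta=0$, and let $X$ be mirror-symmetric and non-degenerate. With probability one, a $\sigma$-random key $s$ has the following properties.*

*(a) If $t$ is any filter, $X^\circ$ is any mirror-symmetric random image, and the directions of $T_tX^\circ$ and $T_sX$ have the same law, then $t$ is a multiple of $s$.*

*(b) The output $\tilde s$ of Linear FLIK satisfies $\|\tilde s-s\|=O_{\mathbb P}(n^{-1/2})$.*

Theorem 2 does not bound the constant in (b), so a longer key might still make recovery infeasible. We now rule this out for large images.

From here on, $X$ is mirror-symmetric and $\kappa$-regular, $s$ is $\sigma$-random, $\delta\in(0,1)$, and
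$$\Lambda=\frac{k\kappa}{\sigma\delta}.$$
We write $A\lesssim B$ for $A\le\Lambda^{O(1)}B$, with an absolute exponent. Thus $A\gtrsim1$ means that $A$ is at least inverse polynomial. "With high probability" means with failure probability at most $\delta/100$. The working accuracy $\xi$ is a sufficiently small constant power of $\Lambda$, and the exponents hidden in $\lesssim$ do not depend on it. We then take $N$, $n$ and $1/\eta$ to be at least a sufficiently large constant power of $\Lambda$.

The next lemma is a tube estimate of the kind used in smoothed analysis [3].

**Lemma 4.** *Let $\Delta$ be a nonzero homogeneous polynomial of degree $D$ in the filter entries, and let $\rho\le1/2$. The probability that $\Delta$ has a complex zero within $\ell_\infty$ distance $\rho$ of $s$ is $O(k^6D^2\rho/\sigma)$.*

We use it to control the zero set of the key. Identify a Laurent polynomial with exponents in $[-e/2,e/2]^2$ with a form of bidegree $(e,e)$ on $\mathbb S=\mathbb{CP}^1\times\mathbb{CP}^1$, with the chordal metric on each factor. Filters then have bidegree $(d,d)$. The operations $'$ and $^*$ are induced by the isometries of $\mathbb S$ that invert $z_2$, or both coordinates.

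We evaluate forms at homogeneous coordinates of maximum modulus one in each factor. This makes $|u|$ and $|\nabla u|$ functions on $\mathbb S$. Their maxima and Lipschitz constants are at most $\mathrm{poly}(e)\|u\|$, where $\|u\|$ is the coefficient norm.

**Lemma 5.** *With high probability, there is a compact connected set $\Gamma\subset\{s=0\}\subset\mathbb S$ such that:*

*(a) $|\nabla s|,\ |s'|,\ |s^*|,\ |s'^*|\gtrsim1$ on $\Gamma$;*

*(b) for each form $u$ of bidegree $(e,e)$ with $e\in\{d,2d\}$, there is a form $v$ of bidegree $(e-d,e-d)$ with $\|u-sv\|\lesssim\max_\Gamma|u|$.*

The next four lemmas analyze the four steps of Spectral FLIK.

**Lemma 6.** *With high probability, $|\tilde\theta-\theta|\le\xi$ on $\mathcal G$.*

**Lemma 7.** *On the events of Lemmas 5 and 6, Step 2 takes time $(\Lambda/\xi)^{O(1)}$ and returns $t$ with $\min(\|t-s\|,\|t-s^*\|)\lesssim\sqrt\xi$.*

**Lemma 8.** *With high probability, the linear functional $\Phi$ satisfies $\|\Phi\|\lesssim1$, $|\Phi(s)|\le\xi$ and $|\Phi(s^*)|\gtrsim1$.*

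**Lemma 9.** *There is $\varepsilon_0\gtrsim1$ such that, with high probability, Step 4 started from any $t_0$ within $\varepsilon_0$ of $s$ has error $\lesssim n^{-1/2}+\eta$.*

**Theorem 3 (Main result).** *There is an absolute constant $C$ with the following property. Let $X$ be mirror-symmetric and $\kappa$-regular, let $s$ be $\sigma$-random, and suppose that $N,n,1/\eta\ge\Lambda^C$. Given the images (1) and the parameters $k,\Lambda$, Spectral FLIK runs in time $\mathrm{poly}(\Lambda,\log n)\,nN^2$. With probability at least $1-\delta$, it returns $\tilde s$ with*
$$\|\tilde s-s\|\le\Lambda^C\big(n^{-1/2}+\eta\big).$$
*If the images are padded with arbitrary values in $[0,1]$ instead of zeros, then omitting Step 3 gives two filters, one of which satisfies this bound.*

The sample size does not depend on the image size, and the required image size does not depend on the target accuracy.

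## 5. Effectiveness of FLIK

**Every learner regains its accuracy.** CUDA's rescaling erases one brightness factor per image, so we compare images after scaling them to unit norm.

**Corollary 1.** *Let $N\ge5k$ and $\eta=0$. Suppose that there are finitely many classes, each mirror-symmetric with a density. Estimate each key from $n$ released images by Linear FLIK, and apply the estimated inverses to $m$ further labeled released images. For almost all keys and every fixed $m$, the restored sample converges in total variation to a clean sample of size $m$ as $n\to\infty$. Hence the expected test accuracy of any learning algorithm converges to its value under clean training.*

**Images are restored stably.** The matrix $T_s$ can be badly conditioned, but regularized inversion still works.

**Corollary 2.** *In the zero-padded setting of Theorem 3, one can compute images $\tilde X_i$ in polynomial time such that, with probability at least $1-2\delta$,*
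$$\frac1{nN^2}\sum_i\|\tilde X_i/c_i-X_i\|^2\lesssim n^{-1/3}+N^{-1/3}+\eta^{2/3}.$$

**Why are assumptions needed?** Some assumption on the data is unavoidable. If $T_s$ is invertible and the pixels stay away from $0$ and $1$, every $t$ near $s$ explains the same release, with clean images $T_t^{-1}T_sX$. Some assumption on the key is also unavoidable. If $s=s'$, the release is itself mirror-symmetric, so the identity filter explains it. The filters $[a,1,a]$ in the theory of [20] are of this kind, which is why the leak does not appear in that model.

**Limitations and future directions.** This work is theoretical, and we report no experiments. Real datasets are only approximately mirror-symmetric [18]. Theorem 2 covers practical image sizes but assumes unrounded pixels. Theorem 3 allows rounding, but its exponent is large and gives no numerical guarantee at CIFAR size. Symmetric keys and the data-dependent keys of [12] are not covered. It remains open whether Linear FLIK has polynomial sample complexity for all $N\ge5k$.

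## References

[1] A. Ahmed, B. Recht, J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inf. Theory*, 2014.

[2] A. Barnett, C. Epstein, L. Greengard, J. Magland. Geometry of the phase retrieval problem. arXiv:1808.10747.

[3] P. Bürgisser, F. Cucker, M. Lotz. The probability that a slightly perturbed numerical analysis problem is difficult. *Math. Comp.*, 2008.

[4] D. Donoho. On minimum entropy deconvolution. *Applied Time Series Analysis II*, 1981.

[5] L. Dümbgen, M. Pauly, T. Schweizer. M-functionals of multivariate scatter. *Statistics Surveys*, 2015.

[6] O. Efe, A. Ozakin. Blind recovery of latent domains via unsupervised symmetry discovery. arXiv:2606.17782.

[7] S. Fu, F. He, Y. Liu, L. Shen, D. Tao. Robust unlearnable examples: Protecting data privacy against adversarial learning. *ICLR*, 2022.

[8] I. Gelfand, M. Kapranov, A. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

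[9] A. Goldstein, R. Fattal. Blur-kernel estimation from spectral irregularities. *ECCV*, 2012.

[10] M. Hayes. The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. *IEEE Trans. ASSP*, 1982.

[11] H. Huang, X. Ma, S. Erfani, J. Bailey, Y. Wang. Unlearnable examples: Making personal data unexploitable. *ICLR*, 2021.

[12] Y. Huang, J. Styborski, M. Lyu, F. Wang, A. Kong. Leveraging imperfect restoration for data availability attack. arXiv:2609.04627.

[13] D. Kim, P. Sandoval-Segura. Learning from convolution-based unlearnable datasets. arXiv:2411.01742.

[14] R. Lane, R. Bates. Automatic multidimensional deconvolution. *J. Opt. Soc. Am. A*, 1987.

[15] B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1964.

[16] M. Li, X. Wang, Z. Yu, S. Hu, Z. Zhou, L. Zhang, L. Y. Zhang. Detecting and corrupting convolution-based unlearnable examples. *AAAI*, 2025.

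[17] Y. Li, K. Lee, Y. Bresler. Identifiability in blind deconvolution with subspace or sparsity constraints. arXiv:1505.03399.

[18] Z. Lin, J. Sun, A. Davis, N. Snavely. Visual chirality. *CVPR*, 2020.

[19] K. Mahler. On some inequalities for polynomials in several variables. *J. London Math. Soc.*, 1962.

[20] V. S. Sadasivan, M. Soltanolkotabi, S. Feizi. CUDA: Convolution-based unlearnable datasets. *CVPR*, 2023.

[21] T. Stockham, T. Cannon, R. Ingebretsen. Blind deconvolution through digital signal processing. *Proc. IEEE*, 1975.

[22] J. Tachella, D. Chen, M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *JMLR*, 2023.

[23] L. Tao, L. Feng, J. Yi, S.-J. Huang, S. Chen. Better safe than sorry: Preventing delusive adversaries with adversarial training. *NeurIPS*, 2021.

[24] D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

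[25] G. Xu, H. Liu, L. Tong, T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.*, 1995.

## A. Appendix

### A.1. Proof for Lemma 2

The series $G=1/s^\circ$ has coefficients
$$G_m=\frac{(m_1+m_2+r-1)!}{(r-1)!\,m_1!\,m_2!}.$$
Suppose that $g*\alpha=0$ on $R$. Put $\tilde\alpha=(z_1z_2)^r\alpha$, a polynomial of degree at most $2r$ in each variable.

**The interior forces divisibility.** The coefficients of $\tilde\alpha G$ and $\tilde\alpha g$ agree on $\Omega$. So $(\tilde\alpha G)_m=0$ for $2r\le m_1\le N-1$ and $N/2+r\le m_2\le N-1$. Since $N\ge10r+5$, both ranges contain more than $4r$ integers.

For all $m_1,m_2\ge2r$, the formula for $G_m$ gives
$$(\tilde\alpha G)_m=\frac{(m_1+m_2-3r-1)!}{(r-1)!\,m_1!\,m_2!}\,\Pi(m),$$
where $\Pi$ is a polynomial of degree at most $4r$. Hence $\Pi=0$, and $\partial_1^{2r}\partial_2^{2r}(\tilde\alpha/s^\circ)=0$. A pole along $z_1+z_2=1$ would gain one order with each derivative, so $\tilde\alpha/s^\circ$ has no such pole. Thus $\alpha=\beta s^\circ$, where $\beta$ has exponents in $\{-r,\dots,0\}^2$.

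**The border forces $\beta$ to be constant.** Let $e=s^\circ g$, so that $\beta*e=0$ on $R$. The array $e$ vanishes on $\Omega\setminus\{0\}$. The coefficient of $z_1^N$ in $G$ is $\binom{N+r-1}{N}(1-z_2)^{-N-r}$. Since $e=1-s^\circ(G-g)$, we get
$$e_{(N,j)}=e_{(j,N)}=-\binom{N+r-1}{N}\binom{N+j-1}{N-1}\qquad(0\le j\le N-1).$$

Suppose that the smallest first exponent in $\beta$ is $-\ell<0$. Evaluating $\beta*e$ at $(N-\ell,j)\in R$, for $N/2\le j\le N-1-r$, gives
$$\sum_{i=0}^r\beta_{(-\ell,-i)}\,(j+i+1)\cdots(j+i+N-1)=0 .$$
After removing the common factor $(j+r+1)\cdots(j+N-1)$, this is a polynomial in $j$ of degree at most $r$ with more than $r$ roots. So the identity holds for all $j$. Taking $j=-r,\dots,0$ in turn shows that every $\beta_{(-\ell,-i)}$ vanishes, a contradiction.

So $\beta$ depends only on $z_2$. If its smallest exponent is $-\ell<0$, evaluation at $(1,N-\ell)\in R$ gives $\beta_{(0,-\ell)}e_{(1,N)}=0$, again a contradiction. $\square$

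### A.2. Proof for Lemma 3

After clearing powers of $\det T_s$, the minors of $\mathcal K_P$ are homogeneous polynomials in $s$. It therefore suffices to find one $s$ with the stated properties.

Number the pixels by $\Omega$, starting from the bottom right corner. Then $T_\alpha(p,q)=\alpha_{q-p}$ and $F(q_1,q_2)=(q_1,N-1-q_2)$. The matrix $T_{s^\circ}$ is unitriangular, and row $0$ of $T_{s^\circ}^{-1}T_\alpha$ is $g*\alpha$. Complete $s^\circ$ to a basis of the filters by adding $\alpha_1,\dots,\alpha_{k^2-1}$. By Lemma 2, the arrays $g_i=g*\alpha_i$ are linearly independent on $R$.

Put $h(q)=2Nq_1+q_2$. For $\tau>1$, tilt each filter by $\alpha^\tau_a=\tau^{h(a)}\alpha_a$. Then $T_{\alpha^\tau}=D^{-1}T_\alpha D$, where $D=\operatorname{diag}(\tau^{h(q)})$. Take $s=(s^\circ)^\tau$. As $\tau\to\infty$,
$$T_s^{-1}T_{\alpha_i^\tau}\,\mathbf e_q=\tau^{h(q)}\big(g_i(q)\,\mathbf e_0+o(1)\big),$$
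where $\mathbf e_q$ is the standard basis vector of pixel $q$.

For a symmetric matrix $w$ and a vector $v$, let
$$W=\sum_{i,j}w_{ij}\,\alpha_i^\tau(\alpha_j^\tau)^\top+\tau^N\sum_iv_i\big(\alpha_i^\tau s^\top+s(\alpha_i^\tau)^\top\big).$$
Write $g_v=\sum_iv_ig_i$. Then
$$\begin{aligned}\mathcal L_P(W)(p,q)={}&\tau^{h(p)+h(q)}\Big(Q_{00}\sum_{i,j}w_{ij}g_i(p)g_j(q)+o(1)\Big)\\&+\tau^{N+h(p)}\big(Q_{0q}\,g_v(p)+o(1)\big)+\tau^{N+h(q)}\big(Q_{p0}\,g_v(q)+o(1)\big).\end{aligned}$$
For $q\in R$, we have $h(q)>N$ and $h(Fq)<h(q)$. Also $h(F0)=N-1$. Hence, for $p,q\in R$,
$$\frac{\mathcal K_P(W)(p,q)}{\tau^{h(p)+h(q)}}\to Q_{00}\sum_{i,j}w_{ij}g_i(p)g_j(q),\qquad \frac{\mathcal K_P(W)(0,q)}{\tau^{N+h(q)}}\to Q_{00}\,g_v(q).$$
Since $Q_{00}>0$, the limit is an injective linear function of $(w,v)$. Injectivity is an open condition, so $(w,v)\mapsto\mathcal K_P(W)$ is injective for large $\tau$. The pairs $(w,v)$ form a space of dimension one less than the domain of $\mathcal K_P$. $\square$

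### A.3. Proof for Theorem 2

Apply Lemma 3 to $Q=\Sigma(X)^{-1}$, which does not depend on $s$. A nonzero homogeneous polynomial stays nonzero when one variable is set to $1$. So almost surely $T_s$ is invertible and $\ker\mathcal K_P=\mathbb R\,ss^\top$.

In (a), $T_tX^\circ$ is non-degenerate, so $T_t$ is invertible and $X^\circ$ is non-degenerate. The matrix $\Sigma(X^\circ)^{-1}$ commutes with $F$ and is proportional to $T_t^\top PT_t$. Thus $tt^\top\in\ker\mathcal K_P$, and $t$ is a multiple of $s$.

For (b), the zero singular value of $\mathcal K_P$ is simple, as is the nonzero eigenvalue of $ss^\top$. The output is therefore a Lipschitz function of the scatter matrix near its true value. Now apply Lemma 1. $\square$

### A.4. Proof for Lemma 4

Rescale the complex zero so that the fixed entry equals $1$. It is then within $4\rho$ of $s$. We may thus regard $\Delta$ as a nonzero polynomial in the $m=k^2-1$ random entries. Put $u=\log|\Delta|$, and let $A$ be the mean of $u$ on the torus centered at $s$ with all radii equal to $\varrho$.

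Average over one circle at a time. By Jensen's formula, each step adds at most $D$ terms of the form $\log^+(\varrho/|s_a-\zeta|)$, where $\zeta$ does not depend on $s_a$. Each term has expectation at most $2\varrho/\sigma$. By Markov's inequality, $A\le u(s)+1/2$ except with probability $4mD\varrho/\sigma$.

Mahler's inequality [19] states that $u\le A+mD\log2$ on the torus. So the mean of $|u-A|$ there is at most $2mD$. Take $\varrho=C_1m^2D\rho$, with $C_1$ a large constant. At points within $12\rho$ of $s$, the Poisson kernel of the polydisc is $1+O(m\rho/\varrho)$. Since $u$ is plurisubharmonic, $u\le A+1/2\le u(s)+1$ at these points.

Suppose now that $\Delta(s+v)=0$ with $\|v\|_\infty\le4\rho$. Jensen's formula for $\zeta\mapsto\Delta(s+\zeta v)$ on $|\zeta|\le3$ gives a point within $12\rho$ of $s$ where $u\ge u(s)+\log3$. This is a contradiction. $\square$

### A.5. Proof for Lemma 5

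Let $\mathcal C=\{s=0\}$. By a *line* we mean a set $\{z_1=w\}$ or $\{z_2=w\}$. At each point we use an affine chart in which both coordinates have modulus at most one.

**Smoothness.** Consider the following conditions on a complex filter:

- its zero curve is singular;
- it has a multiple root on a line with $w^L=1$;
- it vanishes at a point with $z_1^L=z_2^L=1$.

These define $\mathrm{poly}(k)$ sets, each contained in the zero set of a nonzero homogeneous polynomial of degree $O(d^2)$. For the first two conditions, that polynomial is a discriminant [8]. By Lemma 4, with high probability $s$ is at distance $\gtrsim1$ from all of these sets.

Subtracting the linear Taylor polynomial of $s$ at a point of $\mathcal C$ makes that point singular. Hence $|\partial_1s|+|\partial_2s|\gtrsim1$ on $\mathcal C$. In the same way, on each line with $w^L=1$, the restriction of $s$ has $d$ simple roots with derivative $\gtrsim1$. Also, $|s|\gtrsim1$ whenever $z_1^L=z_2^L=1$. The curve $\mathcal C$ is connected, as is every curve of bidegree $(d,d)$ with $d\ge1$.

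**Local discs.** Fix $z\in\mathcal C$, and say that $|\partial_2s|\ge|\partial_1s|$ there. Second derivatives of $s$ are $\lesssim1$ within distance $1/d$ of $z$. By Rouché's theorem, there is a deterministic $\rho\gtrsim1$, with $\rho\le1/(100d)$, such that for $|y|\le\rho$ the function $s(z_1+y,\cdot)$ has exactly one zero within $2\rho$ of $z_2$. This parametrizes a neighborhood of $z$ in $\mathcal C$ holomorphically by $y$. On it, affine and normalized values of forms of degree $O(d)$ agree up to absolute constant factors.

**Separation on a net of lines.** Fix a set $\mathcal N\subset\mathbb{CP}^1$ of size $\lesssim1$ that is $\rho/100$-dense in the unit discs of both charts and has distance $\gtrsim1$ from $\pm1$. Let $\iota$ be one of the three maps that invert one or both coordinates. On each line with $w\in\mathcal N$, consider two more conditions on a filter $t$:

- $t$ vanishes where the other coordinate is $\pm1$;
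- $t$ and $t\circ\iota$ have a common zero on the line.

The second condition is given by a resultant of degree $2d$. To see that it is nonzero, pick $z$ on the line with $\iota z\ne z$. Take the $d$-th power of a $(1,1)$-form that vanishes at $z$, but neither at $\iota z$ nor on the whole line. By Lemma 4, with high probability $s$ is at distance $\gtrsim1$ from these conditions too.

Let $z\in\mathcal C$ lie on such a line. By the first condition and the Lipschitz bound, both coordinates of $z$ are at distance $\gtrsim1$ from $\pm1$. So $\operatorname{dist}(z,\iota z)\gtrsim1$. A linear form times a monomial then gives a complex filter $q$ with $\|q\|=O(1)$, $q(z)=0$ and $|q|(\iota z)\gtrsim1$. The filter $s-q\,s(\iota z)/q(\iota z)$ satisfies the second condition. Therefore $|s|(\iota z)\gtrsim1$.

**Construction of $\Gamma$.** We use the minimum modulus theorem [15, Ch. I] in the following form. If $\chi$ is holomorphic and $|\chi|\le B$ on $|y-y_0|\le6\varrho$, then
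$$|\chi|\ge B\,(|\chi(y_0)|/B)^{C_2}$$
on some circle about $y_0$ with radius in $[\varrho/2,\varrho]$. Here $C_2$ is an absolute constant.

Apply this to $\chi=s's^*s'^*$ on the local disc at any $z\in\mathcal C$. Take $\varrho=\rho/10$, and choose $|y_0|\le\rho/100$ on a line of the net. We obtain an open disc $U_z\subset\mathcal C$ that contains $z$ and whose boundary circle satisfies (a). Choose a minimal finite subcover $\{U_i\}$ of $\mathcal C$, and put $\Gamma=\bigcup_i\partial U_i$.

Suppose that $U_i$ meets $U_j$. Neither contains the other, so each meets the boundary of the other. If the two boundaries were disjoint, each would lie inside the other disc. Then $U_i\cup U_j$ would be open and closed, hence equal to $\mathcal C$. This is impossible, since the discs are small and $\mathcal C$ projects onto $\mathbb{CP}^1$. So the boundaries meet. As $\mathcal C$ is connected, so is $\Gamma$.

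**Division.** Put $\epsilon=\max_\Gamma|u|$. The maximum principle on each $U_i$ gives $|u|=O(\epsilon)$ on $\mathcal C$.

Let $p$ be the restriction of $s$ to a line with $w^L=1$. For a root $\zeta$, work in a chart with $|\zeta|\le1$. The Lagrange polynomial $p(y)/((y-\zeta)\,\partial p(\zeta))$ has norm $\lesssim1$. Regard these polynomials as forms of degree $e$, and use them to interpolate $u$ at the roots of $p$. This shows that, on the line, $u$ equals $p$ times a form of degree $e-d$, up to an error $\lesssim\epsilon$.

Now consider the array $u/s$ on the $L\times L$ grid of roots of unity. Along each row and each column, it is within $\lesssim\epsilon$ of a polynomial of degree at most $e-d$. The corresponding row and column projections are orthogonal and commute. So the array is within $\lesssim\epsilon$ of a polynomial $v$ of bidegree $(e-d,e-d)$. Thus $|u-sv|\lesssim\epsilon$ on the grid. Since $L>e$, Parseval's identity gives (b). $\square$

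### A.6. Proof for Lemma 6

The statistic does not depend on $c_i$, so take $c_i=1$. The array $E_i^\circ=Y_i-s*X_i$ is $O(k^2)$ on $O(kN)$ pixels near the border, and at most $\eta$ in the rest of the square. This holds for any padding. Each $\omega\in\mathcal G$ is uniform and independent of the data, so
$$\hat Y_i(\omega)=s(\omega)\hat X_i(\omega)+\hat E_i^\circ(\omega),\qquad \mathbb E|\hat X_i(\omega)|^2\le1,\qquad \mathbb E|\hat E_i^\circ(\omega)|^2\lesssim\eta^2+1/N .$$

Let $u\le k^{-2}$ be a small power of $\Lambda$, and clip the log-ratios at $\pm5\log(1/u)$. Conditioning on all but one random entry of $s$ gives
$$\mathbb P(|s(\omega)|\le u)\le2u/\sigma. \tag{2}$$
So we may assume that $u\le|s(\omega)|,|s(\omega')|\le k^2$ throughout $\mathcal G$.

Call $i$ *good* at $\omega$ if $u\le|\hat X_i|\le1/u$ and $|\hat E_i^\circ|\le u^3$ at both $\omega$ and $\omega'$. By regularity and Markov's inequality, this fails with probability $\lesssim u+(\eta^2+1/N)u^{-6}$.

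Put $\zeta_i=\log|\hat X_i(\omega)/\hat X_i(\omega')|$ when both moduli lie in $[u,1/u]$, and $\zeta_i=0$ otherwise. Flipping $X_i$ exchanges the two moduli. So, given $\omega$, the $\zeta_i$ are independent and symmetric. For good $i$, the observed log-ratio is $\theta(\omega)+\zeta_i+O(u)$, and it is not clipped. Hence
$$|\tilde\theta(\omega)-\theta(\omega)|\le\Big|\frac1n\sum_i\zeta_i\Big|+O(u)+O\Big(\log\frac1u\Big)\frac{\#\{i\text{ not good}\}}{n}.$$
The expectation of the right side is $\lesssim\log(1/u)\,\big(n^{-1/2}+u+(\eta^2+1/N)u^{-6}\big)$. Choose $u$ small in terms of $\xi$, and then $N,n,1/\eta$ large. Markov's inequality and a union bound over $\mathcal G$ finish the proof. $\square$

### A.7. Proof for Lemma 7

**Recovering the power spectrum.** Put $f=ss^*$, so that $f(\omega)=|s(\omega)|^2$ and $1\le\|f\|\lesssim1$. Among real Laurent polynomials $a$ of unit norm with exponents in $[-d,d]^2$, let $\tilde f$ minimize
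$$\sum_{\omega\in\mathcal G}\left|\frac{a(\omega)-e^{2\tilde\theta(\omega)}a(\omega')}{1+e^{2\tilde\theta(\omega)}}\right|^2 .$$
This is an eigenvector computation. Replacing $\tilde\theta$ by $\theta$ changes each fraction by $\lesssim\xi$ and turns it into $(af'-a'f)/(f+f')$, which vanishes at $a=f/\|f\|$. By Parseval's identity on $\mathcal G$,
$$\|\tilde ff'-\tilde f'f\|\lesssim\xi .$$

Let $\Gamma^*$ be the image of $\Gamma$ under inversion of both coordinates. On $\Gamma\cup\Gamma^*$ we have $f=0$ and $|f'|=|s'||s'^*|\gtrsim1$. So $|\tilde f|\lesssim\xi$ there. Lemma 5(b) gives a form $v$ with $\|\tilde f-sv\|\lesssim\xi$.

On $\Gamma^*$ we have $|s|\gtrsim1$, so $|v|\lesssim\xi$ there. Applying Lemma 5(b) to $v^*$ shows that $v$ is within $\lesssim\xi$ of a multiple of $s^*$. Therefore
$$\|\tilde f-\lambda f\|\lesssim\xi\qquad\text{for a scalar }\lambda\text{ with }1\lesssim|\lambda|\le2 .$$

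**Separating the two zero sets.** On $\Gamma$ we have $\nabla f=s^*\nabla s$. So there is a deterministic $\gamma\gtrsim1$ with $|\nabla\tilde f|\ge2\gamma$ on $\Gamma$.

Take a $\xi$-net of $\mathbb S$ with $O(\xi^{-4})$ points. Keep the points where $|\tilde f|\le\sqrt\xi$ and $|\nabla\tilde f|\ge\gamma$. Join two kept points when their distance is at most $2\xi$. All net points within $\xi$ of $\Gamma$ are kept. They lie in one component of this graph, because $\Gamma$ is connected.

At each kept point, $|s||s^*|\lesssim\sqrt\xi$. The product rule also gives $|s|+|s^*|\gtrsim1$ there. So one factor is $\lesssim\sqrt\xi$ and the other is $\gtrsim1$. By the Lipschitz bound, the same factor is small throughout each component.

In each component choose a maximal $\rho_1$-separated subset, where $\rho_1\gtrsim1$ is fixed below independently of $\xi$. The subset has $\lesssim1$ points. Form the quadratic form $\mathcal Q(u)=\sum_z|u|(z)^2$ on real filters, summing over this subset. For every component, either $\mathcal Q(s)\lesssim\xi$ or $\mathcal Q(s^*)\lesssim\xi$.

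By Lemma 5(b), every unit filter $u\perp s$ has $\max_\Gamma|u|\gtrsim1$. For small enough $\rho_1$, the component that follows $\Gamma$ therefore has $\mathcal Q(u)\gtrsim1$ for all such $u$. Its second smallest eigenvalue is thus $\gtrsim1$.

Select the component whose second smallest eigenvalue is largest. Its bottom eigenvector is within $\lesssim\sqrt\xi$ of $\pm s/\|s\|$ or $\pm s^*/\|s\|$. Normalize it to obtain $t$. $\square$

### A.8. Proof for Lemma 8

Let $b_j=\sum_{a_1}s_{(a_1,j)}$ and $S=\sum_jb_j\in[1,k^2]$. For $1\le j\le N$, let $\mu_j$ be the expected mean of column $j$ of $X/\bar X$. Put $\mu_j=0$ for other $j$. Then $\mu_j=\mu_{N+1-j}$ for all $j$, and $\mu_j\in[1/\kappa,\kappa]$ for $1\le j\le N$.

Up to errors $\lesssim\eta+1/N$, the column means of $Y_i/c_i$ are those of $X_i$ convolved with $b$, and the overall mean is $S\bar X_i$. By Chebyshev's inequality, with high probability
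$$|\nu_j-(b*\mu)_j/S|\lesssim n^{-1/2}+\eta+1/N$$
for the $2k$ columns used by $\Phi$. In particular, $\|\Phi\|\lesssim1$. Up to errors of the same order,
$$S\,\Phi(s)=\sum_{i,l}b_ib_l\,(\mu_{2r+i-l}-\mu_{2r-i+l}),\qquad S\,\Phi(s^*)=\sum_{i,l}b_ib_l\,(\mu_{2r-i-l}-\mu_{2r+i+l}).$$

The first sum is zero, by exchanging $i$ and $l$. The second is a quadratic in any one random entry of column $r$ of $s$. Its leading coefficient is $\mu_0-\mu_{4r}\le-1/\kappa$. So its modulus is at most $u$ with probability at most $4\sqrt{\kappa u}/\sigma$. Hence $|\Phi(s^*)|\gtrsim1$ with high probability. $\square$

### A.9. Proof for Lemma 9

Again take $c_i=1$. Let $\ell_i(t)$ be the triple to which $\psi$ is applied. It is linear in $t$, and it uses no pixel affected by the padding. Let $\ell_i^0$ be its version with $E_i=0$, and let
$$\ell_i^\infty(t)=\big(t(\omega')s(\omega)\hat X_i(\omega),\ \ t(\omega)s(\omega')\hat X_i(\omega'),\ \ t(0)s(0)\bar X_i\big)$$
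be its version without noise or cropping. Parseval's identity gives
$$\mathbb E\|\ell_i\|^2\lesssim1,\qquad \mathbb E\|\ell_i-\ell_i^0\|^2\lesssim\eta^2,\qquad \mathbb E\|\ell_i-\ell_i^\infty\|^2\lesssim\eta^2+1/N .$$
By Markov's inequality, with high probability the sample averages obey the same bounds at every $\omega\in\mathcal G$.

For $\|t-s\|\le1/(2k)$, the third coordinate of all three triples is at least $1/(4\kappa)$. The function $\psi$ is homogeneous of degree zero, so its first two derivatives are $\lesssim1$ on this half-space. Therefore
$$\|D^2\Psi(t)\|\lesssim1\qquad\text{for }\|t-s\|\le1/(2k). \tag{3}$$

**The true key has no bias.** The filter $s'*s$ and the cropping window are both mirror-symmetric. So flipping $X_i$ changes the sign of $\psi(\ell_i^0(s))$. Given $s$ and $\omega$, these variables are independent, bounded and exactly centered. With high probability,
$$\|\Psi(s)\|\lesssim n^{-1/2}+\eta. \tag{4}$$

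**The derivative is well conditioned.** Let $J$ be the expectation over $X$ of $D(\psi\circ\ell^\infty)(s)$, with one row for each $\omega\in\mathcal G$. We have
$$\|D(\psi\circ\ell_i)(s)-D(\psi\circ\ell_i^\infty)(s)\|\lesssim\|\ell_i-\ell_i^\infty\|\,(1+\|\ell_i\|).$$
By the Cauchy–Schwarz and Chebyshev inequalities, with high probability
$$\|D\Psi(s)-J\|\lesssim n^{-1/2}+N^{-1/2}+\eta. \tag{5}$$

Let $\alpha,\beta,\zeta$ be the squared moduli of the three coordinates of $\ell^\infty(s)$. For a real filter $u$, put $a=us^*+su^*$, and recall that $f=ss^*$. In the direction $u$, the logarithmic derivatives of $\alpha$ and $\beta$ are $(a'/f')(\omega)$ and $(a/f)(\omega)$. That of $\zeta$ does not depend on $X$. Flipping $X$ exchanges $\alpha$ and $\beta$ and fixes $\zeta$. Averaging the derivative of $(\alpha-\beta)/(\alpha+\beta+\zeta)$ over this exchange gives
$$(Ju)_\omega=\frac{w_\omega}2\Big(\frac{a'}{f'}-\frac af\Big)(\omega),\qquad w_\omega=\mathbb E_X\,\frac{4\alpha\beta+(\alpha+\beta)\zeta}{(\alpha+\beta+\zeta)^2}.$$

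By (2), regularity and Markov's inequality, the following holds with high probability over $s$ and the grid. At each $\omega\in\mathcal G$, both $\alpha$ and $\beta$ are $\gtrsim1$ and $\lesssim1$ with conditional probability at least $1/2$. Since $\zeta\le k^8$, this gives $w_\omega\gtrsim1$. Parseval's identity now yields $\|af'-a'f\|\lesssim\|Ju\|$.

On $\Gamma$ we have $|af'-a'f|=|u||s^*||f'|$. Both parts of Lemma 5 then give
$$\operatorname{dist}(u,\mathbb Rs)\lesssim\|Ju\|. \tag{6}$$

**The iteration contracts.** For small enough $\varepsilon_0\gtrsim1$, (3), (5) and (6) show that $D\Psi(t_0)$ is injective on $t_0^\perp$ and that $\|M\|\lesssim1$. The hyperplane $t_0+t_0^\perp$ contains a multiple $s_1$ of $s$ with $\|s_1-s\|=O(\varepsilon_0)$. By homogeneity, $\Psi(s_1)=\Psi(s)$. Now
$$t_{j+1}-s_1=M\big[D\Psi(t_0)(t_j-s_1)-\Psi(t_j)+\Psi(s_1)\big]-M\Psi(s).$$
By (3), after decreasing $\varepsilon_0$ if necessary,
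$$\|t_{j+1}-s_1\|\le\tfrac12\|t_j-s_1\|+\|M\Psi(s)\|$$
as long as $t_j$ stays within $O(\varepsilon_0)$ of $s$. By (4), it does. After $\lceil\log_2n\rceil$ steps the error is $\lesssim n^{-1/2}+\eta$, and normalizing preserves this bound. $\square$

### A.10. Proof for Theorem 3

Choose $\xi$ small, and then $C$ large. The events in Lemmas 5, 6, 8 and 9 hold together with probability at least $1-\delta$.

By Lemma 7, one of $t,t^*$ is within $\lesssim\sqrt\xi$ of $s$, and the other is equally close to $s^*$. By Lemma 8, the first has $|\Phi|\lesssim\sqrt\xi$ and the second has $|\Phi|\gtrsim1$. So Step 3 selects the first, which lies within $\varepsilon_0$ of $s$. Lemma 9 gives the error bound.

Only Lemma 8 uses zero padding. For other paddings, run Step 4 from both candidates.

The algorithm computes $\mathrm{poly}(k)$ linear statistics of each image, at total cost $\mathrm{poly}(k)\,nN^2$. Step 2 costs $\Lambda^{O(1)}$. Each iteration of Step 4 costs $\mathrm{poly}(k)\,n$ arithmetic operations. $\square$

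### A.11. Proofs for Corollaries 1 and 2

**Corollary 1.** Conditionally on the estimated key, a restored image is a positive multiple of $AX$, where $A=T_{\tilde s}^{-1}T_s$ acts on each channel. By Theorem 2, $A\to I$ in probability. If $X$ has a density, then $AX\to X$ in total variation as $A\to I$. This follows by approximating the density in $L^1$ by continuous functions of compact support. Taking $m$ independent samples multiplies the distance by at most $m$. Scaling the images and running a learner do not increase it. $\square$

**Corollary 2.** Let $B$ be circular convolution with $\tilde s$. On the event of Theorem 3, there is a deterministic $\epsilon\lesssim n^{-1/2}+N^{-1/2}+\eta$ with
$$\|\tilde s-s\|_1\le\epsilon,\qquad\|Y_i/c_i-BX_i\|\le\epsilon N .$$
If $\epsilon>1$, take $\tilde X_i=0$. Otherwise put $u=\epsilon^{2/3}\ge\epsilon$ and $\tilde X_i=(B^\top B+u^2I)^{-1}B^\top Y_i$.

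The residual $Y_i/c_i-BX_i$ contributes at most $\epsilon N/(2u)$ to $\|\tilde X_i/c_i-X_i\|$. The rest of the error is $X_i$ filtered by a multiplier of modulus $u^2/(|\tilde s(\omega)|^2+u^2)$. The square of this multiplier is at most $3u^2/(|s(\omega)|^2+u^2)$, whose expectation over $s$ is at most $3\pi u/\sigma$. Since $s$ is independent of the images, Markov's inequality bounds the mean squared error by $\lesssim\epsilon^2/u^2+u=2\epsilon^{2/3}$, with additional failure probability $\delta$. $\square$
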